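# The FDR of Synthetic-Powered Outlier Detection with Perfect Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SynthBH procedure of Lee et al. (2026) brings synthetic data into the Benjamini–Hochberg procedure at a base level $\alpha$. In conformal outlier detection, its false discovery rate (FDR) is at most $(m_0/m)(\alpha+\varepsilon)$, where $m_0/m$ is the proportion of nulls and $\varepsilon$ is an admission cost chosen by the user. We determine how far this bound can be improved when the synthetic data are perfect, that is, exchangeable with the real inliers. Suppose that the synthetic sample size $N$ is a multiple of $n+1$, where $n$ is the real sample size. For $\varepsilon=\alpha/k$ with $k$ a positive integer, we prove that
$$\mathrm{FDR}\le \frac{m_0}{m}\Big(\alpha+\varepsilon\,\mathbb P\{\mathrm{Poisson}(k)>k\}\Big),$$
and that the factor multiplying $m_0/m$ is the smallest possible for every $\alpha$ and $k$. At $\alpha=\varepsilon=10\%$ it equals $12.64\%$. For arbitrary $\varepsilon$, the best factor exceeds $\alpha$ by at most $\min\{\varepsilon/2,\alpha/e\}$, and both constants are optimal. Without the divisibility condition, the bound $\alpha/e$ still holds, and the Poisson bound holds up to a remainder $\alpha(n+1)/(n+N+1)$.

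## 1 Introduction

Conformal p-values, combined with the Benjamini–Hochberg (BH) procedure, detect outliers with distribution-free FDR control (Benjamini and Hochberg, 1995; Bates et al., 2023). Their resolution is limited by the number of verified inliers, which is often small. Unverified or generated samples are much easier to obtain.

Lee et al. (2026) proposed SynthBH to use such samples safely. The user fixes a base level $\alpha$ and an admission cost $\varepsilon$. The procedure keeps every discovery that BH makes on the real data at level $\alpha$, and its FDR is at most $\alpha+\varepsilon$ for any independent synthetic sample.

This guarantee does not explain why one should prefer SynthBH. Running BH on the real data at level $\alpha+\varepsilon$ has the same guarantee and always rejects at least as much. The case for SynthBH therefore rests on its error being smaller when the synthetic data are good. Lee et al. suggest informally, and observe in experiments, that the FDR is then close to $\alpha$. Their theorem, however, gives the same bound for good and bad synthetic data. This leads to our question: *if the synthetic data have exactly the right distribution, how much of the admission cost is refunded?*

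## 2 Perfect Synthetic Data

**Setting.** We observe real inlier scores $S_1,\dots,S_n$, synthetic scores $\tilde S_1,\dots,\tilde S_N$, and test scores $S_{n+1},\dots,S_{n+m}$. Large scores suggest outliers. The $j$-th null hypothesis states that test point $j$ is an inlier. We write $I_0$ for the set of true nulls and $m_0=|I_0|$. The real and pooled conformal p-values are
$$p_j=\frac{1+\#\{i\le n:S_i\ge S_{n+j}\}}{n+1},\qquad \tilde p_j=\frac{(n+1)p_j+\#\{i\le N:\tilde S_i\ge S_{n+j}\}}{n+N+1}.$$

**Assumption 1 (Perfect synthetic data).** Conditionally on the non-null test scores, the real, synthetic and null test scores are exchangeable. Almost surely, all scores are distinct.

The main example is the *independent model*, in which all scores are independent and continuously distributed, and the real, synthetic and null scores share one law.

**The procedure.** Fix $\alpha\in(0,1)$ and $\varepsilon>0$, and put $\gamma=1+\varepsilon/\alpha$. By the static reduction in Appendix B of Lee et al. (2026), SynthBH is BH at level $\alpha$ applied to
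$$v_j=p_j\wedge\big(\tilde p_j\vee (p_j/\gamma)\big).\tag{1}$$
That is, let $t_r=\alpha r/m$ and $R=\max\{0\le r\le m:\#\{j:v_j\le t_r\}\ge r\}$. The procedure rejects the $R$ hypotheses with $v_j\le t_R$.

**Why two valid p-values do not give level $\alpha$.** Take $m=1$, $n=9$, $N=50$ and $\alpha=\varepsilon=10\%$. An inlier is rejected if it ranks first among the ten non-synthetic scores. It is also rejected if it ranks second among these and lies in the top six of all sixty. Hence
$$\mathrm{FDR}=0.1+0.1\bigg(1-\frac{\binom{50}{6}+10\binom{50}{5}}{\binom{60}{6}}\bigg)\approx12.59\%.$$
With many tests, the threshold $t_R$ depends on the same calibration data as the p-values, which can inflate the error further. Our main task is to bound this effect.

### 2.1 Key Contributions

**A sharp finite-sample bound.** Under Assumption 1, and for $N$ a multiple of $n+1$, more than half of the admission cost is always refunded (Theorem 1). Matching examples give the exact worst case for $\varepsilon=\alpha/k$ (Theorem 2). This covers the choices $\varepsilon=\alpha$ and $\varepsilon=\alpha/2$ used by Lee et al.

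**A bound free of the admission cost.** Under Assumption 1, the FDR is at most $(m_0/m)(1+1/e)\alpha$ for all $\varepsilon$, $n$ and $N$. The factor $1+1/e$ is optimal.

**The source of the excess.** Removing the outer minimum in (1) restores level $\alpha$ under Assumption 1 (Proposition 6). Conversely, for a single hypothesis and $N\to\infty$, no test can avoid the excess while keeping the real-data discoveries and matching the power of SynthBH (Proposition 7).

## 3 Related Work

**Synthetic-powered inference.** Bashari et al. (2025) bound the coverage of synthetic-powered prediction sets in terms of synthetic data quality. For bounded monotone losses, Bashari et al. (2026, Theorem 3.3) show that a one-sided guardrail has risk at most $\alpha$ when the real and synthetic laws agree. They also give a total-variation-type bound for a two-sided guardrail. The false discovery proportion is not a monotone loss, so these results do not cover SynthBH. To our knowledge, the best previous bound for SynthBH, even with perfect synthetic data, is the bound $(m_0/m)(\alpha+\varepsilon)$ of Lee et al. (2026).

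**FDR of conformal p-values.** Bates et al. (2023) prove FDR control through positive regression dependence. Marandon et al. (2024, Theorem 3.4) derive an exact leave-one-out expression for the FDR. Our Lemma 3 adapts their argument to two nested calibration sets. With one calibration set, the ratio in their expression is at most one pointwise. Here it can reach $\gamma$, and its mean has to be controlled.

**Sums of Bernoulli variables.** Our Poisson comparisons rely on Hoeffding (1956), Darroch (1964), and Vatutin and Mikhailov (1982). Appendix A states the results that we use.

## 4 FDR Control with Perfect Synthetic Data

### 4.1 Notations

We write $[d]=\{1,\dots,d\}$, $z_+=z\vee0$, and
$$\nu=n+1,\qquad M=n+N+1,\qquad a=M/\nu,\qquad x_r=\nu t_r .$$
Let $\xi=0$ if $N$ is a multiple of $n+1$, and $\xi=1/a$ otherwise. For an integer $k\ge1$, let
$$c_k=\mathbb P\{\mathrm{Poi}(k)>k\}.$$
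The sequence $c_k$ increases strictly from $1-2/e$ to the limit $1/2$ (Appendix A). A *Bernoulli sum* is a variable distributed as a finite sum of independent Bernoulli variables, possibly with different means.

### 4.2 Theoretical Guarantee

**Theorem 1 (Upper bound).** *Under Assumption 1, with $k=\lceil\alpha/\varepsilon\rceil$, SynthBH satisfies*
$$\mathrm{FDR}\le\frac{m_0}{m}\Big(\alpha+\min\big\{\varepsilon c_k+\alpha\xi,\ \alpha/e\big\}\Big).$$

The remainder $\alpha\xi$ tends to zero as $N/n\to\infty$. It can also be removed by discarding at most $n$ synthetic points at random.

Let $C(\alpha,\varepsilon)$ be the supremum of $(m/m_0)\,\mathrm{FDR}$ over independent models with $m_0\ge1$ and $N$ a multiple of $n+1$.

**Theorem 2 (Sharpness).**

*(a) For every $\alpha\in(0,1)$, every integer $k\ge1$, and $\varepsilon=\alpha/k$, we have $C(\alpha,\varepsilon)=\alpha+\varepsilon c_k$.*

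*(b) We have $(C(\alpha,\varepsilon)-\alpha)/\varepsilon\to1/2$ as $\varepsilon/\alpha\to0$, and $C(\alpha,\varepsilon)/\alpha\to1+1/e$ as $\varepsilon/\alpha\to\infty$.*

*(c) For $\varepsilon=\alpha/k$, there are independent models with $m\to\infty$ and $m_0/m\to1$ along which $\liminf\mathrm{FDR}\ge\alpha+\varepsilon c_k-6\alpha^2$.*

The examples for (a) and (b) contain a single null. Part (c) shows that, for fixed $k$ and to first order in $\alpha$, the same excess occurs with many tests of which almost all are null. For $\alpha=10\%$, the factors multiplying $m_0/m$ are as follows.

| $\varepsilon$ | 10% | 5% | 2% | 1% |
|---|---|---|---|---|
| Bound of Lee et al. | 20% | 15% | 12% | 11% |
| Exact value $C(\alpha,\varepsilon)$ | 12.64% | 11.62% | 10.77% | 10.42% |

### 4.3 From Many Thresholds to One

Theorem 1 follows from three lemmas, proved in Appendix B.

Fix $j\in I_0$. Pool $S_{n+j}$ with the real and synthetic scores, and number these $M$ values in decreasing order. Condition on the sorted values and on the other test scores. Let $A\subset[M]$ be the set of positions of the $\nu$ non-synthetic scores, and let $H(\ell)=|A\cap[\ell]|$.

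Under Assumption 1, $A$ is a uniform $\nu$-subset of $[M]$, and given $A$ the position of $S_{n+j}$ is uniform on $A$. In particular, $H(\ell)$ is hypergeometric with mean $\ell/a$.

Let $\ell_i$ be the number of pooled scores that are at least $S_{n+i}$. Put $b_1=0$, and let $b_2\le\dots\le b_m$ be the sorted values of $(\ell_i)_{i\ne j}$. The conditioning fixes these numbers.

**Lemma 3 (Leave-one-out formula).** *Suppose that Assumption 1 holds and that BH is applied at level $\alpha$ to $v_i=\psi(p_i,\tilde p_i)$, where $\psi$ is nondecreasing in each argument and $\psi(0,0)=0$. Define*
$$g(\ell)=\psi\Big(\frac{H(\ell)}{\nu},\frac{\ell}{M}\Big),\quad \tau=\max\{r\in[m]:g(b_r)\le t_r\},\quad K_r=\#\{\ell\in A:g(\ell)\le t_r\},$$
*and $Y_j=K_\tau/x_\tau$. Then $\mathrm{FDR}=(\alpha/m)\sum_{j\in I_0}\mathbb E Y_j$.*

For a nonnegative integer-valued variable $Z$ and a number $x>0$, put
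$$J=\lceil x\rceil,\qquad\theta=J-x,\qquad q=\mathbb P\{Z=J\},\qquad T=\mathbb P\{Z>J\},$$
and define, for $s\ge0$,
$$D_{Z,x}(s)=(\theta\wedge s)(T+\theta q)+\mathbb E\big[(Z-J)_+\wedge(s-\theta)_+\big].\tag{2}$$

**Lemma 4 (Reduction to one threshold).** *Under Assumption 1 and the conditioning above, SynthBH satisfies $\mathbb EY_j\le1+1/e$. Moreover, either $\mathbb EY_j\le1$, or there is a Bernoulli sum $Z$ with mean $x>0$ such that*
$$\mathbb EY_j\le1+\frac{D_{Z,x}(\varepsilon x/\alpha)}{x}+\xi .$$

**Lemma 5 (An extremal property of the Poisson law).** *Let $Z$ be a Bernoulli sum with mean $x>0$, and let $k\ge1$ be an integer. Then $D_{Z,x}(s)\le s\,c_k$ for all $s\ge x/k$.*

Equality is approached in Lemma 5 when $x=k$, $s=1$, and $Z$ tends to $\mathrm{Poi}(k)$. Thus the least favorable threshold is $k/(n+1)$, where the guardrail admits exactly one additional real rank.

## 5 The Source of the Excess and the Role of the Assumptions

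The outer minimum in (1) ensures that no real-data discovery is lost. Without it, the excess disappears.

**Proposition 6 (One-sided guardrail).** *Under Assumption 1, for every $N$, BH at level $\alpha$ applied to $\tilde p_j\vee(p_j/\gamma)$ has FDR at most $(m_0/m)\alpha$.*

This is an FDR analogue of the one-sided guarantee of Bashari et al. (2026). The next result shows that a different procedure cannot remove the excess for free.

**Proposition 7 (A lower bound for other tests).** *Consider the independent model with $m=1$ and inlier scores uniform on $(0,1)$. Let $\alpha=k/\nu$ with $k\in[n]$, and let $\varepsilon=\alpha/k$. Suppose that a test rejects whenever $p_1\le\alpha$, and is at least as powerful as SynthBH against an outlier score uniform on $(1-\alpha,1)$. Then, as $N\to\infty$, its FDR under the null is at least*
$$\alpha+\varepsilon\,\mathbb P\{\mathrm{Bin}(\nu,k/\nu)>k\}-o(1).$$

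The binomial probability tends to $c_k$ as $n\to\infty$. Finally, neither the remainder nor the perfect quality of the synthetic data can be dropped from Theorem 1.

**Proposition 8 (Two counterexamples).** *Let $\varepsilon=\alpha/k$ for an integer $k\ge1$.*

*(a) If $\alpha$ is rational and $k\ge1/\alpha$, there is a model satisfying Assumption 1, with $n=k-1$ and $N=1$, in which SynthBH has $\mathrm{FDR}=\frac{m_0}{m}\big(\alpha+\frac{k-1}{k+1}\varepsilon\big)$.*

*(b) Fix any $\rho\in(0,1)$. Let all scores be independent, with inlier scores uniform on $(0,1)$ and synthetic scores uniform on $(0,1-\rho)$. Then the supremum of $(m/m_0)\,\mathrm{FDR}$ for SynthBH, over sample sizes and outlier laws, equals $\alpha+\varepsilon$.*

## 6 Discussion

With perfect synthetic data and $N$ a multiple of $n+1$, SynthBH pays in the worst case about 26% of the admission cost at $\varepsilon=\alpha$. This share rises to one half as $\varepsilon/\alpha\to0$. The payment comes from the requirement that no real-data discovery be lost.

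Several questions remain open. For $\varepsilon$ not of the form $\alpha/k$, we give upper and lower bounds on $C(\alpha,\varepsilon)$ but not its exact value. The outlier scores in Proposition 8(a) depend on the inlier scores, and we do not know whether the remainder $\alpha\xi$ is needed in the independent model. We also do not know whether Theorem 1 extends to synthetic scores that are stochastically larger than the inlier scores.

## References

R. Anderson–Samuels and Teicher are credited in Appendix A for classical Poisson monotonicity results, which are reproved there.

- T. W. Anderson and S. M. Samuels. Some inequalities among binomial and Poisson probabilities. *Proceedings of the Fifth Berkeley Symposium*, 1967.
- M. Bashari, R. M. Lotan, Y. Lee, E. Dobriban, and Y. Romano. Synthetic-powered predictive inference. *NeurIPS*, 2025.
- M. Bashari, Y. Lee, R. M. Lotan, E. Dobriban, and Y. Romano. General synthetic-powered inference. *ICML*, 2026. arXiv:2509.20345.
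- S. Bates, E. Candès, L. Lei, Y. Romano, and M. Sesia. Testing for outliers with conformal p-values. *Annals of Statistics*, 2023.
- Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *JRSS B*, 1995.
- J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1964.
- W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1956.
- Y. Lee, M. Bashari, E. Dobriban, and Y. Romano. Synthetic-powered multiple testing with FDR control. arXiv:2602.16690, 2026.
- A. Marandon, L. Lei, D. Mary, and E. Roquain. Adaptive novelty detection with false discovery rate guarantee. *Annals of Statistics*, 2024.
- H. Teicher. An inequality on Poisson probabilities. *Annals of Mathematical Statistics*, 1955.
- V. A. Vatutin and V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 1982.

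## A Bernoulli Sums and Poisson Tails

Write $f_l(x)=e^{-x}x^l/l!$ and $Q_l(x)=\mathbb P\{\mathrm{Poi}(x)\ge l\}$, so that $Q_{l+1}'=f_l$ and $c_l=Q_{l+1}(l)$. Put $\kappa_l=f_l(l)$ and $\Delta_l=c_{l+1}-c_l$. We use three published facts.

**(F1)** A hypergeometric variable is a Bernoulli sum (Vatutin and Mikhailov, 1982).

**(F2)** The mass function of a Bernoulli sum with mean $\mu$ is nonincreasing on the integers $l\ge\mu$ (Darroch, 1964).

**(F3)** If $Z$ is a Bernoulli sum with mean $\mu$ and $l\ge\mu$ is an integer, then $\mathbb P\{Z>l\}\le Q_{l+1}(\mu)$.

For (F3), Hoeffding (1956, Theorem 4) gives the bound $\mathbb P\{\mathrm{Bin}(d,\mu/d)>l\}$ when there are $d$ summands. Adding zero summands and letting $d\to\infty$ gives the stated form. By taking limits, (F3) also applies to a Poisson variable plus a nonnegative integer.

The remaining facts are elementary. Monotonicity statements such as (F6) and (F7) go back to Teicher (1955) and Anderson and Samuels (1967).

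**(F4)** *For $l\ge1$, $\kappa_l$ decreases and $\sqrt l\,\kappa_l$ increases.*

Indeed, $\kappa_{l+1}/\kappa_l=(1+1/l)^l/e$ and $(1+1/l)^l<e<(1+1/l)^{l+1/2}$.

**(F5)** *If $\mu\ge1$ and $Z$ is a Bernoulli sum with mean at most $\mu$, then $\mathbb E(Z-\mu)_+\le\mu/e$.*

A Bernoulli variable is dominated in convex order by the Poisson variable with the same mean, and this order is preserved by independent sums. Hence
$$\mathbb E(Z-\mu)_+\le\mathbb E(\mathrm{Poi}(\mu)-\mu)_+=\mu f_{\lfloor\mu\rfloor}(\mu)\le\mu\kappa_{\lfloor\mu\rfloor}\le\mu/e.$$

**(F6)** *For $l\ge1$, $0<\Delta_l\le\kappa_l/(3(l+1))$.*

The function $u\mapsto(1-u)Q_{l+1}(l+u)+uQ_{l+2}(l+u)$ equals $c_l$ at $0$ and $c_{l+1}$ at $1$. Its derivative is $(1-u)^2f_l(l+u)/(l+1)$, and $f_l\le\kappa_l$. The limit $c_l\to1/2$ follows from the central limit theorem.

**(F7)** *For $\beta\in(0,1]$, $Q_l(\beta l)$ is nonincreasing in $l\ge1$.*

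The increment from $l$ to $l+1$ is $\int_0^\beta f_l(\beta l+u)\,du-f_l(\beta l)$. For $u\in[0,\beta]$ we have $f_l(\beta l+u)/f_l(\beta l)\le e^{u/\beta-u}\le e^{1-\beta}$. Finally, $\beta e^{1-\beta}\le1$.

## B Proofs

### B.1 Proof of Lemma 3

We have $v_j=g(\ell_j)$, and $g$ is nondecreasing with $g(0)=0$. In particular, $\tau$ is well defined.

If $S_{n+i}<S_{n+j}$, then point $j$ supplies the "$1+$" in both p-values of point $i$, so $v_i=g(\ell_i)$. If $S_{n+i}>S_{n+j}$, then both $v_i$ and $g(\ell_i)$ are at most $v_j$. Therefore, whenever $t_r\ge v_j$,
$$\#\{i:v_i\le t_r\}\ge r\iff g(b_r)\le t_r.$$

If $j$ is rejected, this equivalence holds for all $r\ge R$, and so $R=\tau$. Conversely, if $v_j\le t_\tau$, it gives $R\ge\tau$, and so $j$ is rejected. Hence
$$\frac{\mathbf 1\{j\text{ is rejected}\}}{R\vee1}=\frac{\mathbf 1\{g(\ell_j)\le t_\tau\}}{\tau}.$$
Given $A$, the index $\tau$ is fixed and $\ell_j$ is uniform on $A$. The right side thus has conditional mean $K_\tau/(\nu\tau)=(\alpha/m)Y_j$. Summing over $j\in I_0$ completes the proof. ∎

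### B.2 Proof of Lemma 4

Write $Y=Y_j$. For the p-values (1),
$$g(b_r)\le t_r\iff H(b_r)\le x_r\ \text{ or }\ \big(b_r\le ax_r\text{ and }H(b_r)\le\gamma x_r\big),\tag{3}$$
$$K_r=\lfloor x_r\rfloor\vee\big(H(\lfloor ax_r\rfloor)\wedge\lfloor\gamma x_r\rfloor\big).\tag{4}$$
In particular, $Y\le\gamma$. Let $\mathcal F_\ell$ be the $\sigma$-field generated by $H(\ell),\dots,H(M)$. Given $\mathcal F_\ell$, the set $A\cap[\ell]$ is a uniform subset of $[\ell]$ of size $H(\ell)$.

**A pathwise bound.** Let $r_0=\max\{r:b_r\le ax_r\}$. This index exists because $b_1=0$, and it does not depend on $A$. Put $y=x_{r_0}<\nu$, $L=\lfloor ay\rfloor$ and $Z=H(L)$. Define
$$E=\big\{H(b_r)\le x_r\text{ for some }r>r_0\text{ with }x_r\ge\lfloor y\rfloor+1\big\}.$$
Every such $r$ has $b_r>ax_r$. Thus $E$ depends only on the values $H(\ell)$ with $\ell>a(\lfloor y\rfloor+1)$. On $E$ we have $\tau>r_0$. There are three cases.

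- If $\tau>r_0$, then (3) gives $H(\lfloor ax_\tau\rfloor)\le H(b_\tau)\le x_\tau$, so $Y=\lfloor x_\tau\rfloor/x_\tau\le1$. On $E^c$ we also have $y<x_\tau<\lfloor y\rfloor+1$, so $Y\le\lfloor y\rfloor/y$.
- If $\tau=r_0$, then (4) gives $yY\le\lfloor y\rfloor\vee(Z\wedge\gamma y)$.
- If $\tau<r_0$, then (3) fails at $r_0$, so $Z\ge H(b_{r_0})>\gamma y$. Hence $Y\le\gamma=(Z/y)\wedge\gamma$.

Thus $Y\le1$ on $E$, and $Y\le(\lfloor y\rfloor/y)\vee((Z/y)\wedge\gamma)$ on $E^c$.

Set $x=\lfloor y\rfloor\vee(L/a)\le y$. If $x=0$, then $Z=0$ and $Y\le1$, so we are done. Otherwise $\lfloor x\rfloor=\lfloor y\rfloor$, and replacing $y$ by $x$ can only increase the bound:
$$x(Y-1)\le\mathbf 1_{E^c}\,G,\qquad G=\big(\lfloor x\rfloor\vee(Z\wedge\gamma x)\big)-x.\tag{5}$$
By (F1), $Z$ is a Bernoulli sum. Its mean $L/a$ is at most $x$, and equals $x$ if $x$ is not an integer.

**The bound $1+1/e$.** If $x\ge1$, then $G\le(Z-x)_+$, and (F5) applies.

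If $x<1$, then $G\le Z-x$. Put $\ell=\lceil a\rceil\ge L$ and $\mu=\ell/a\ge1$. Then $E\in\mathcal F_\ell$ and $\mathbb E[Z/x\mid\mathcal F_\ell]=H(\ell)/\mu$. By (F5),
$$\mathbb EY-1\le\mathbb E\big(H(\ell)/\mu-1\big)_+\le1/e.$$

**Integer $x$.** Let $s=\varepsilon x/\alpha$. Here $G=(Z-x)_+\wedge s\ge0$, so $x(\mathbb EY-1)\le\mathbb EG=D_{Z,x}(s)$. Adding independent Bernoulli variables to $Z$ raises its mean to $x$ without decreasing this quantity.

**Non-integer $x$.** Keep $s=\varepsilon x/\alpha$, use the notation of (2), and put $\delta=1-\theta=x-\lfloor x\rfloor$. Checking the cases $Z<J$ and $Z\ge J$ separately gives
$$G\le\frac{\theta\wedge s}{\theta}\big(\mathbf 1\{Z\ge J\}-\delta\big)+\big((Z-J)_+\wedge(s-\theta)_+\big).\tag{6}$$

Let $L'=\lfloor aJ\rfloor$, so that $L\le L'\le M$ and $E\in\mathcal F_{L'}$. Put $\phi=\mathbb P\{Z\ge J\mid\mathcal F_{L'}\}$. If $H(L')<J$, then $\phi=0$. Otherwise, choose $J$ elements of $A\cap[L']$ at random. A union bound on the event that one of them exceeds $L$ gives
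$$\phi\ge1-\frac{J(L'-L)}{L'}\ge1-J+\frac La=\delta.$$
Consequently,
$$\mathbb E\big[\mathbf 1_{E^c}(\mathbf 1\{Z\ge J\}-\delta)\big]\le\mathbb E(\phi-\delta)_+=\theta(T+q)-\delta\,\mathbb P\{Z<J\le H(L')\}.\tag{7}$$

The last event says that the $J$-th smallest element of $A$ lies in $(L,L']$. Its probability is
$$\sum_{\ell=L+1}^{L'}\frac J\ell\,h_\ell,\qquad h_\ell=\mathbb P\{H(\ell)=J\}=\binom\ell J\binom{M-\ell}{\nu-J}\Big/\binom M\nu.$$
When $h_{\ell-1}>0$, the inequality $h_\ell\ge h_{\ell-1}$ is equivalent to $\ell\nu\le J(M+1)$, which holds for $\ell\le aJ$. Each term therefore has $h_\ell\ge h_L=q$ and $J/\ell\ge1/a$. The sum is at least $q(L'-L)/a\ge q(\theta-\xi)$.

It follows that (7) is at most $\theta(T+\theta q)+\delta\xi$. Combining this with (5) and (6) gives $x(\mathbb EY-1)\le D_{Z,x}(s)+\delta\xi$. Since $\delta\le x$, the lemma follows. ∎

### B.3 Proof of Lemma 5

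Write $D=D_{Z,x}$. This function is concave with $D(0)=0$, since its successive slopes are $T+\theta q$, $T$, $\mathbb P\{Z>J+1\}$, and so on. It is therefore enough to treat $s=x/k$.

**Step 1: Raising the mean to an integer.** Let $B\sim\mathrm{Bernoulli}(\theta)$ be independent of $Z$. We claim that
$$D(s)\le\mathbb E\big[(Z+B-J)_+\wedge s\big].$$
Compare the coefficients of $\mathbb P\{Z=J+d\}$ on the two sides. Both vanish for $d<0$.

- Suppose $s\le1$. The coefficients agree for $d\ge1$. For $d=0$ they are $\theta(\theta\wedge s)$ on the left and $\theta s$ on the right.
- Suppose $s>1$. At $d=0$ the right coefficient exceeds the left by $\theta(1-\theta)$. For $d\ge1$ the left coefficient is $(d+\theta)\wedge s$, and the right is $(1-\theta)(d\wedge s)+\theta((d+1)\wedge s)$. These differ only when $d<s<d+1$, and then by at most $\theta(1-\theta)$. By (F2), $\mathbb P\{Z=J+d\}\le q$.

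This proves the claim. Since $Z+B$ is a Bernoulli sum with mean $J$, (F3) gives
$$\frac{D(s)}s\le V_J(s):=\frac1s\int_0^s\mathbb P\{\mathrm{Poi}(J)>J+u\}\,du.\tag{8}$$
The function $V_J$ is nonincreasing and at most $c_J$. By (F6), this settles the case $J\le k$.

From now on $J>k$, so $s>1$. We will use the identity
$$V_J(z)=c_J-\Big(1-\frac1z\Big)\frac{J\kappa_J}{J+1}\qquad(1\le z\le2),\tag{9}$$
and the following direct consequence of (2):
$$D(s)\le\theta(T+\theta q)+(s-\theta)T=\theta^2q+sT.\tag{10}$$

**Step 2: The case $J=k+1$.** Write $x=k+\delta$ with $\delta=1-\theta$, and put $\lambda=1+1/k$. Obtain $Z^\circ$ from $Z$ by keeping each success independently with probability $k/x$. Then $Z^\circ$ is a Bernoulli sum with mean $k$. By (F2),
$$\mathbb P\{Z>k\}-\mathbb P\{Z^\circ>k\}\le q\sum_{h\ge k+1}\mathbb P\{\mathrm{Bin}(h,k/x)\le k\}=q\lambda\delta.$$
Indeed, the sum is the expected number of failures before success number $k+1$, which equals $(k+1)(x/k-1)$. By (F3), it follows that $T+(1-\lambda\delta)q\le c_k$.

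By (10), we conclude that $D(s)\le sc_k$ whenever $\theta^2\le s(1-\lambda\delta)$. With $s=1+\delta/k$, this condition is equivalent to $\delta(1+\lambda/k)\le1$. It covers $\delta\le1/3$ when $k=1$, and $\delta\le1/2$ when $k\ge2$.

For $k\ge2$ and $\delta\ge1/2$, (8) and (9) give
$$\frac{D(s)}s\le V_{k+1}\Big(1+\frac1{2k}\Big)=c_k+\Delta_k-\frac{(k+1)\kappa_{k+1}}{(2k+1)(k+2)}.$$
By (F4) and (F6), $\Delta_k\le\kappa_{k+1}(2k+1)/(6k(k+1))$. The right side is therefore at most $c_k$ if $(2k+1)^2(k+2)\le6k(k+1)^2$. This reduces to $2k^3\ge3k+2$, which holds for $k\ge2$.

**Step 3: The case $J\ge k+2$ with $k\ge2$.** Fix $J\ge4$ and put $s_k=(J-1)/k$. Since $s>s_k$, it suffices to show that
$$V_J(s_k)\le c_k\qquad(2\le k\le J-2).\tag{11}$$
We use downward induction on $k$.

For $k=J-2$, (9) shows that (11) is equivalent to $(k+1)(\Delta_k+\Delta_{k+1})/\kappa_{k+2}\le(k+2)/(k+3)$. By (F4) and (F6), the left side is at most
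$$\frac13\bigg(\sqrt{1+\frac2k}+\sqrt{\frac{k+1}{k+2}}\bigg).$$
This is below $0.77$ for $k=2$, and at most $(\sqrt{5/3}+1)/3<0.77$ for $k\ge3$. The right side is at least $0.8$.

Now let $2\le k\le J-3$, and assume (11) for $k+1$. Put $d=\lfloor s_{k+1}\rfloor+1$, so that $d\ge2$ and $J\le d(k+1)$. For $u\ge s_{k+1}$,
$$\mathbb P\{\mathrm{Poi}(J)>J+u\}\le Q_{J+d}(J)\le Q_{d(k+2)}\big(d(k+1)\big)\le Q_{2k+4}(2k+2).$$
The second inequality is (F3) applied to $\mathrm{Poi}(J)+d(k+1)-J$. The third is (F7) with $\beta=(k+1)/(k+2)$. Splitting the integral in (8) at $s_{k+1}=ks_k/(k+1)$ gives
$$(k+1)V_J(s_k)\le kc_{k+1}+Q_{2k+4}(2k+2).$$
It remains to prove that
$$kc_{k+1}+Q_{2k+4}(2k+2)\le(k+1)c_k\qquad(k\ge2).\tag{12}$$

For $k=2$, the left side is below $0.962$ and the right side is above $0.969$. In general, (12) is equivalent to
$$\frac{1}{\kappa_{2k+2}}\bigg(\sum_{l=k}^{2k+1}\Delta_l+k\Delta_k\bigg)\le\frac{2k+2}{2k+3}.$$
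Apply (F4), (F6) and the inequality $\frac{1}{\sqrt l\,(l+1)}\le\frac2{\sqrt l}-\frac2{\sqrt{l+1}}$. The left side is at most
$$\frac23\bigg(\sqrt{2+\frac2k}-1\bigg)+\frac13\sqrt{\frac{2k}{k+1}}.$$
This is below $0.84$ for $k=3$, and at most $\frac23(\sqrt{5/2}-1)+\frac{\sqrt2}3<0.86$ for $k\ge4$. For $k\ge3$ the right side is at least $8/9$. This proves (12), and hence (11).

**Step 4: The remaining cases for $k=1$.** Here $s=x>4/3$ and $c_1>0.2642$. Write $\delta=1-\theta$. Since $T+\theta q=\mathbb P\{Z+B>J\}$, (10) and (F3) give
$$D(x)\le\theta c_J+(x-\theta)Q_{J+1}(x).\tag{13}$$
We consider five ranges.

- For $4/3<x\le3/2$, use $c_2<0.3234$ and $Q_3(1.5)<0.1912$ in (13). This gives $D(x)\le0.3234+0.059\delta\le0.2642(1+\delta)$, because $\delta>1/3$.
- For $3/2<x\le2$, use (8) and $V_2(1.5)<0.2632$.
- For $2<x\le2.1$, use $c_3<0.3528$ and $Q_4(2.1)<0.1614$ in (13). This gives $D(x)\le0.5142-0.03\delta<2c_1$.
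- For $2.1<x\le3$, use (8) and $V_3(2.1)<0.2600$.
- For $x>3$, use (8) and $V_J(x)\le\mathbb E(\mathrm{Poi}(J)-J)_+/x\le J\kappa_J/(J-1)\le\frac43\kappa_4<0.2605$.

In each range $D(x)\le xc_1$. ∎

### B.4 Proof of Theorem 1

Since $k=\lceil\alpha/\varepsilon\rceil$, we have $\varepsilon x/\alpha\ge x/k$. Lemmas 4 and 5 give
$$\mathbb EY_j\le1+\min\{(\varepsilon/\alpha)c_k+\xi,\ 1/e\}$$
conditionally, and hence unconditionally. Lemma 3 completes the proof. ∎

### B.5 Proof of Theorem 2

**The construction.** Fix integers $i\ge1$, $\nu>i/\alpha$ and $a\ge2$. Put $N=(a-1)\nu$ and $r=\lceil im/(\alpha\nu)\rceil$. Let the inlier and synthetic scores be uniform on $(0,1)$. Take one null test point, with index 1, together with $r-1$ outliers uniform on $(1,2)$ and $m-r$ outliers uniform on $(-1,0)$, all independent.

The high outliers have $v$-values at most $v_1$, and the low outliers have $v$-values equal to one. The null is therefore rejected exactly when $v_1\le t_r$, and in that case $R=r$. Hence
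$$\frac m{m_0}\,\mathrm{FDR}=\frac mr\,\mathbb P\{v_1\le t_r\}\ge\frac mr\,\mathbb P\{v_1\le i/\nu\}.\tag{14}$$
As in (4), the last probability equals $\mathbb E[i\vee(H(ai)\wedge\lfloor\gamma i\rfloor)]/\nu$.

Let $m\to\infty$, so that $m/r\to\alpha\nu/i$. Then let $a\to\infty$, and finally $\nu\to\infty$. The law of $H(ai)$ tends first to $\mathrm{Bin}(\nu,i/\nu)$ and then to $\mathrm{Poi}(i)$. We obtain
$$C(\alpha,\varepsilon)\ge\alpha+\frac\alpha i\sum_{l=i+1}^{\lfloor\gamma i\rfloor}Q_l(i).\tag{15}$$

**Parts (a) and (b).** Take $i=k=\lceil\alpha/\varepsilon\rceil$, so that $\gamma k\ge k+1$. Together with Theorem 1, (15) gives
$$\frac\alpha k\,c_k\le C(\alpha,\varepsilon)-\alpha\le\varepsilon c_k.$$
This proves (a) and the first limit in (b). For the second limit, take $i=1$, use $\sum_{l\ge2}Q_l(1)=1/e$, and apply Theorem 1 again.

**Part (c).** Take $i=k$, and replace the low outliers by inliers. Let $W$ be the number of nulls with $v_j\le t_r$. If $W\ge1$, then $R\ge r$, so all of these nulls are rejected. There are only $r-1$ outliers, so the false discovery proportion is then at least
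$$\frac W{r-1+W}\ge\frac Wr-\frac{W(W-1)}{r^2}.$$
The right side is also a valid lower bound when $W=0$.

In the same iterated limit as above, $m_0/m\to1$ and $\mathbb EW/r\to\alpha+\varepsilon c_k$. For large $m$, the event $v_j\le t_r$ forces $p_j\le(k+1)/\nu$. Two given nulls both satisfy the latter inequality with probability $(k+1)(k+2)/(\nu(\nu+1))$. Hence
$$\limsup_{m\to\infty}\frac{\mathbb E[W(W-1)]}{r^2}\le\alpha^2\,\frac{(k+1)(k+2)}{k^2}\le6\alpha^2.$$
A diagonal sequence gives the claim. ∎

### B.6 Proofs of Propositions 6–8

**Proposition 6.** Apply Lemma 3 with $\psi(p,\tilde p)=\tilde p\vee(p/\gamma)$. Now $g(b_r)\le t_r$ holds exactly when $b_r\le ax_r$ and $H(b_r)\le\gamma x_r$. Also, $K_r=H(\lfloor ax_r\rfloor)\wedge\lfloor\gamma x_r\rfloor$.

Take $r_0$, $y$ and $Z$ as in Appendix B.2. Then $\tau\le r_0$. If $\tau=r_0$, then $Y_j\le Z/y$. If $\tau<r_0$, then $Z\ge H(b_{r_0})>\gamma y$, and so $Y_j\le\gamma<Z/y$. Thus $\mathbb EY_j\le\mathbb EZ/y\le1$. ∎

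**Proposition 7.** Under the null, split according to whether $S_{n+1}>1-\alpha$. Given this event, the data follow the stated alternative, so the test rejects at least as often as SynthBH. Off this event, it rejects whenever $p_1\le\alpha$. Its rejection probability is therefore at least
$$\alpha+\mathbb P\big\{p_1=(k+1)/\nu,\ \tilde p_1\le\alpha,\ S_{n+1}>1-\alpha\big\}.$$
As $N\to\infty$, $\tilde p_1\to1-S_{n+1}$ almost surely, so the condition on $\tilde p_1$ can be dropped in the limit. The rank of $S_{n+1}$ among the $\nu$ non-synthetic scores is uniform and independent of their order statistics. The probability thus tends to $\nu^{-1}\mathbb P\{\mathrm{Bin}(\nu,\alpha)>k\}$, and $\nu^{-1}=\varepsilon$. ∎

**Proposition 8(a).** Here $\nu=k\ge2$, $M=k+1$ and $a=\gamma<2$. Choose $m$ so that $r_1=m/(\alpha M)$ and $r_2=m/(\alpha\nu)$ are integers. Then $r_2\le m$.

Take one null, and let the $M$ pooled scores be independent and uniform. Place $r_1-1$ outliers above all pooled scores, $r_2-r_1$ outliers between the second and third largest, and the rest below all of them. Choose these outlier scores to be distinct symmetric functions of the pooled scores, so that Assumption 1 holds.

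Then $b_r=0$ for $r\le r_1$, $b_r=2$ for $r_1<r\le r_2$, and $b_r=M$ for $r>r_2$. With probability $2/M$, the synthetic score is among the top two. In that case, (3) and (4) give $\tau=r_2$ and $Y=1$. Otherwise they give $\tau=r_1$ and $Y=\gamma$. Lemma 3 yields the claim.

**Proposition 8(b).** The upper bound is the outlier detection theorem of Lee et al. (2026), which gives $\mathrm{FDR}\le(m_0/m)(\alpha+\varepsilon)$ for any independent synthetic sample.

For the lower bound, use the test points of Appendix B.5 with $i=k$ and $a=2$. Equation (14) remains valid. Suppose that $p_1\le(k+1)/\nu$ and $S_{n+1}>1-\rho$. Then no synthetic score exceeds $S_{n+1}$, so $\tilde p_1=p_1/2\le k/\nu$, and hence $v_1\le k/\nu$. This event has probability at least $\frac{k+1}\nu\,\mathbb P\{\mathrm{Bin}(\nu,\rho)>k\}$. Letting $m\to\infty$ and then $\nu\to\infty$ in (14) gives the lower bound $\alpha(k+1)/k=\alpha+\varepsilon$. ∎
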